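# A direct proof of the tight relaxation of constrained fractional set programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many criteria in clustering and community detection ask for a set which minimizes a ratio of set functions under side constraints. Bühler, Rangapuram, Setzer and Hein showed that, for non-negative set functions, every such problem is equivalent to a continuous problem on the positive orthant. The known route to this theorem has two stages: exact penalization, followed by a relaxation theorem for unconstrained ratios. In this paper we read the whole theorem, including its feasibility guarantee, off a single inequality. The proof of this inequality takes a few lines and uses only the definition of the Lovász extension. The unconstrained results, which previously came first, follow as consequences.

## 1. Introduction

The quality of a cluster in a graph is often measured by a ratio, such as the normalized cut (Shi & Malik, 2000) or the density of a subgraph. Knowledge about the size or location of the cluster leads to constraints (Khuller & Saha, 2009; Mahoney et al., 2012). The resulting problems are usually NP-hard, and one passes to a continuous relaxation. A relaxation is called *tight* if it has the same optimal value and its minimizers can be rounded to optimal sets.

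Tight relaxations were given for general balanced graph cuts by Hein & Setzer (2011), and for cuts with pairwise constraints by Rangapuram & Hein (2012). The main result of Bühler et al. (2013), their Theorem 2, covers *all* ratios of non-negative set functions with *arbitrary* inequality constraints. It also guarantees that rounding a sufficiently good vector gives a feasible set.

In this paper we give a direct proof of that theorem, with the same hypotheses and the same bound on the penalty parameter. The numerator of the relaxation consists of an objective term and a penalty term. We use the first on the feasible threshold sets of a vector and the second on the infeasible ones, and then sum once.

## 2. Fractional set programs and earlier proofs of tightness

Throughout, $V=\{1,\dots,n\}$, and $\mathbf 1_C$ is the indicator vector of $C\subset V$. The set functions $\widehat R,\widehat S:2^V\to\mathbb R$ are non-negative and vanish on $\emptyset$, while $\widehat M_1,\dots,\widehat M_K:2^V\to\mathbb R$ are arbitrary. A ratio with denominator zero has the value $\infty$. We study the problem

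$$
\min_{C\subset V}\ \widehat Q(C):=\frac{\widehat R(C)}{\widehat S(C)}
\qquad\text{subject to}\quad \widehat M_l(C)\le k_l,\quad l=1,\dots,K. \tag{1}
$$

**The two-stage proof.** Bühler et al. (2013) add a penalty to the numerator and show by contradiction that the penalized set problem is equivalent to (1). They then apply their relaxation theorem for unconstrained ratios, and a second argument by contradiction gives the feasibility guarantee. The unconstrained theorem is proved for differences of submodular functions. It rests on a thresholding lemma, which in turn uses a lemma derived from the representation of convex one-homogeneous functions as support functions.

**Shorter variants.** The closest argument we know is that of Rangapuram et al. (2013, Theorems 1 and 2 and Corollary 1), written for a constrained densest subgraph problem. It avoids convex analysis but keeps both stages. Chang et al. (2018, Theorem 1.5) give an elementary proof of the unconstrained stage for functions of pairs of sets with positive denominator. Jost & Zhang (2021, Theorem A) allow restricted families of sets. However, they admit only vectors whose threshold sets all belong to the family, so the constraints remain in the continuous problem.

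**Contributions of this paper.** We replace both stages by inequality (4) below. First, the penalized set problem is never solved or compared with (1), and no argument by contradiction occurs. Second, no unconstrained theorem, auxiliary lemma, convexity or submodularity is needed. Third, the summation does not divide by values of $\widehat S$. These can vanish on threshold sets, as happens at $V$ for the normalized cut.

The raw ingredients are not new. Summation over threshold sets is common to the proofs above, and the number $\kappa$ used below appears in the penalty estimate of Bühler et al. (2013). Comparing a numerator with a multiple of the denominator is standard in fractional programming (Dinkelbach, 1967). Our contribution is to combine them so that the intermediate results are no longer needed.

## 3. Tight relaxations from a single inequality

Given $f\in\mathbb R^n$, label the elements of $V$ so that $f_1\le\dots\le f_n$, and put $f_0=0$. The *threshold sets* of $f$ and their weights are

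$$
C_i=\{j\in V: f_j\ge f_i\},\qquad a_i=f_i-f_{i-1},\qquad i=1,\dots,n.
$$

Each $C_i$ is non-empty, and all weights are non-negative if $f\in\mathbb R^n_+$.

**Definition 1** (Lovász, 1983). The Lovász extension of a set function $\widehat F$ with $\widehat F(\emptyset)=0$ is

$$
F(f)=\sum_{i=1}^n a_i\,\widehat F(C_i). \tag{2}
$$

Dropping a hat from $\widehat R$, $\widehat S$ or $\widehat T$ means passing to this extension. One has $F(\mathbf 1_C)=\widehat F(C)$, since for $f=\mathbf 1_C\ne0$ the only non-zero weight equals $1$ and belongs to the set $C$.

**The constrained case.** The penalty is given by $\widehat T(\emptyset)=0$ and

$$
\widehat T(C)=\sum_{l=1}^K\max\{0,\widehat M_l(C)-k_l\},\qquad C\neq\emptyset .
$$

Let $\theta$ be the smallest positive value of $\widehat M_l(C)-k_l$ over all $l$ and $C$. If no constraint can be violated, any $\theta>0$ may be used. Thus $\widehat T=0$ on feasible sets and $\widehat T\ge\theta$ on non-empty infeasible sets. We write

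$$
\widehat Q_\gamma(C)=\frac{\widehat R(C)+\gamma\widehat T(C)}{\widehat S(C)},
\qquad
Q_\gamma(f)=\frac{R(f)+\gamma T(f)}{S(f)} .
$$

**Theorem 1** (Bühler et al., 2013, Theorem 2). *Suppose that $C_0$ is a feasible set with $\widehat S(C_0)>0$, and that*

$$
\gamma>\frac{\widehat R(C_0)}{\theta\,\widehat S(C_0)}\,\max_{C\subset V}\widehat S(C).
$$

*Then*

$$
\min_{C\text{ feasible}}\widehat Q(C)=\min_{f\in\mathbb R^n_+}Q_\gamma(f). \tag{3}
$$

*If $f\in\mathbb R^n_+$ satisfies $Q_\gamma(f)<\widehat Q_\gamma(C_0)$, then $Q_\gamma(f)\ge\min_{1\le i\le n}\widehat Q_\gamma(C_i)$, and every threshold set attaining this minimum is feasible.*

**Proof.** Put $\kappa=\gamma\theta/\max_C\widehat S(C)$. The hypothesis on $\gamma$ says that $\widehat Q_\gamma(C_0)=\widehat Q(C_0)<\kappa$. We claim that for every $f\in\mathbb R^n_+$,

$$
Q_\gamma(f)\ \ge\ \lambda:=\min\Big(\{\kappa\}\cup\{\widehat Q(C_i): 1\le i\le n,\ C_i\text{ feasible}\}\Big). \tag{4}
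$$

Indeed, by the definitions of $\lambda$ and $\kappa$,

$$
\widehat R(C_i)+\gamma\widehat T(C_i)\ \ge\
\begin{cases}
\widehat R(C_i)\ \ge\ \lambda\,\widehat S(C_i) & \text{if } C_i \text{ is feasible},\\[2pt]
\gamma\theta\ \ge\ \kappa\,\widehat S(C_i) & \text{otherwise}.
\end{cases} \tag{5}
$$

As $\kappa\ge\lambda$, summing with the weights $a_i\ge 0$ gives $R(f)+\gamma T(f)\ge\lambda S(f)$, which proves (4).

Every number in the minimum (4) is at least the optimal value of (1), and $Q_\gamma$ takes this value at the indicator vector of an optimal set. This proves (3).

If $Q_\gamma(f)<\widehat Q_\gamma(C_0)$, then $\lambda<\kappa$ by (4). So $\lambda$ is the least value of $\widehat Q_\gamma$ on the feasible threshold sets, while on the infeasible ones $\widehat Q_\gamma\ge\kappa>\lambda$ by (5). Together with (4), this is the second assertion. $\square$

This completes the proof of the main theorem. The rest of the paper collects consequences.

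**The unconstrained case.** The result on which the original proof is built is now a special case of (4).

**Theorem 2** (Bühler et al., 2013, Theorem 1). *Every $f\in\mathbb R^n_+$ satisfies $R(f)/S(f)\ge\min_{1\le i\le n}\widehat Q(C_i)$, and*

$$
\min_{C\subset V}\widehat Q(C)=\min_{f\in\mathbb R^n_+}\frac{R(f)}{S(f)} .
$$

*If $\widehat R(V)=\widehat S(V)=0$, both statements extend from $\mathbb R^n_+$ to $\mathbb R^n$.*

**Proof.** If $\widehat S\equiv0$, all ratios are $\infty$. Otherwise apply (4) without constraints, so that $T=0$, and let $\gamma\to\infty$. This gives the inequality, and indicator vectors give the equality.

Now let $\widehat R(V)=\widehat S(V)=0$ and $f\in\mathbb R^n$. Replacing $f$ by $f-f_1\mathbf 1_V\in\mathbb R^n_+$ preserves the threshold sets and changes only the weight of $C_1=V$. Hence it preserves $R(f)$ and $S(f)$. $\square$

**Other convex extensions.** Theorem 1(b) of Bühler et al. (2013) allows parts of the Lovász extensions to be exchanged for other convex functions. We obtain this without their submodularity assumptions, and also in the presence of constraints. On the whole space an extra condition is needed, as Example 1 will show.

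**Theorem 3.** *Write $\widehat R=\widehat R_1-\widehat R_2$ and $\widehat S=\widehat S_1-\widehat S_2$ with set functions vanishing on $\emptyset$. Let $R_2',S_1':\mathbb R^n\to\mathbb R$ be convex and positively one-homogeneous, with $R_2'(\mathbf 1_C)=\widehat R_2(C)$ and $S_1'(\mathbf 1_C)=\widehat S_1(C)$ for all $C\subset V$. Put $R'=R_1-R_2'$ and $S'=S_1'-S_2$, and assume $S'\ge0$.*

*Then the statements of Theorems 1 and 2 on $\mathbb R^n_+$ hold with $R',S'$ in place of $R,S$. So does the statement of Theorem 2 on $\mathbb R^n$, provided that both $F'=R_2'$ and $F'=S_1'$ satisfy*

$$
F'(-\mathbf 1_V)=-F'(\mathbf 1_V). \tag{6}
$$

The proof uses the known maximality of the Lovász extension. Bühler et al. (2013, Lemma 1) derive it from support functions, and Jost et al. (2013) from subgradients. Subadditivity is enough.

**Lemma 1.** *Let $F':\mathbb R^n\to\mathbb R$ be convex and positively one-homogeneous, and let $F$ be the Lovász extension of $C\mapsto F'(\mathbf 1_C)$. Then $F'\le F$ on $\mathbb R^n_+$. Under (6), this holds on $\mathbb R^n$.*

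**Proof.** The weights of the threshold sets containing $j$ telescope to $f_j$, so $f=\sum_i a_i\mathbf 1_{C_i}$. Convexity and homogeneity make $F'$ subadditive. Hence, for $f\in\mathbb R^n_+$,

$$
F'(f)\le\sum_{i=1}^n F'(a_i\mathbf 1_{C_i})=\sum_{i=1}^n a_iF'(\mathbf 1_{C_i})=F(f).
$$

For general $f$ only $a_1$ can be negative. Since $C_1=V$, condition (6) keeps the middle equality valid. $\square$

The remaining step is the comparison principle that appears as condition (P1) in Jost & Zhang (2021, Theorem A).

**Proof of Theorem 3.** On the domain in question, Lemma 1 gives $R'\ge R\ge0$ and $0\le S'\le S$, with $R'=R$ and $S'=S$ at indicator vectors. The new objective is therefore at least the old one, and the two agree at indicator vectors. So all lower bounds persist and the minima are unchanged. Moreover, a vector whose new objective is below $\widehat Q_\gamma(C_0)$ also has its old objective below $\widehat Q_\gamma(C_0)$, so the feasibility guarantee applies to it. $\square$

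In the arXiv version of Bühler et al. (2013), the extension of Theorem 1(b) to $\mathbb R^n$ is stated without (6). In that form it fails.

**Example 1.** Let $V=\{1,2\}$. Let $\widehat R_1=\widehat S_1$ be the cut function of a single edge of weight one, and let $\widehat R_2=\widehat S_2=0$. These functions are submodular and vanish on $V$. Take $R_2'=0$ and

$$
S_1'(f)=|f_1-f_2|+\max\{0,-f_1\}.
$$

All hypotheses of Theorem 3 except (6) hold, and $\min_C\widehat Q(C)=1$. However, $R'(f)/S'(f)=1/2$ at $f=(-1,0)$.

The example does not affect their main theorem, which concerns $\mathbb R^n_+$. Condition (6) holds whenever $F'$ is invariant under adding constant vectors, as is assumed for convex extensions by Hein & Setzer (2011).

## 4. Rounding and the choice of the penalty parameter

The proof of (4) did not use $C_0$. It is valid for every $\gamma>0$ as long as $\widehat S\not\equiv0$, and it gives slightly more than Theorem 1 states. Equality (3) needs only $\widehat Q(C_0)\le\kappa$, and the feasibility guarantee needs only $Q_\gamma(f)<\kappa$.

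To round such a vector, one discards its infeasible threshold sets and takes the best remaining one for the original ratio $\widehat Q$. In particular, any method which starts at $\mathbf 1_{C_0}$ and strictly decreases $Q_\gamma$ yields a feasible set strictly better than $C_0$. Neither of the two conditions can be weakened in general.

**Example 2.** Let $V=\{1,2\}$, with the constraint $|C|\le1$. Let $\widehat S=1$ on non-empty sets, let $\widehat R=1$ on singletons, and let $\widehat R(V)=0$. Then $\theta=1$, $\kappa=\gamma$, and the optimal value of (1) is $1$, attained at $C_0=\{1\}$. We have $Q_\gamma(\mathbf 1_V)=\kappa$, and the only threshold set of $\mathbf 1_V$ is the infeasible set $V$. Thus rounding can fail when $Q_\gamma(f)=\kappa$, and (3) fails here as soon as $\kappa<\widehat Q(C_0)$.
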